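# Observing Time Series with Many Sensors: Optimal Schedules Are Interval Exchanges

Claude

*Autonomous unpublished manuscript*

## Abstract

A Kalman filter tracking a scalar Gaussian time series can often choose among several sensors of different precision and price. With two sensors, one threshold on the posterior variance is known to be optimal, and the resulting schedules are mechanical words. We determine what replaces these facts for any finite set of sensors. For every process-noise variance outside a set of Hausdorff dimension zero, a policy with finitely many thresholds minimises the average cost, whatever the prices. Moreover, every stationary schedule that minimises the mean variance under prescribed usage frequencies is the coding of an *interval exchange transformation*. The exceptional set cannot be omitted.

When successive sensors are well separated, the optimal schedule is unique and is the coding of the order-reversing exchange. Our separation condition involves a ratio of $\sqrt2$, which is best possible. With three or more such sensors, evenly spaced schedules are strictly suboptimal for almost all frequencies. We also solve a multi-target tracking problem with unequal sensors exactly.

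The proof rests on a dichotomy. Either the optimal schedules have zero entropy, or exponentially many of them lead to exactly the same variance. Both alternatives confine the troublesome noise levels to a very small set.

## 1. Introduction

We study three questions about filtering a scalar time series when one of $k$ sensors must be chosen at each step. The first asks for the form of optimal policies, and of the schedules they generate, for an arbitrary set of sensors (Theorem 1). The second asks when the optimal schedule can be written down (Theorem 2). The third concerns two rules of thumb: that each sensor should be used at evenly spaced times (Corollary 3), and that the best sensor should go to the most uncertain target (Corollary 4).

Section 1.1 sets out the model, Sections 1.2 to 1.4 take the questions in order, and Sections 1.5 and 1.6 outline the argument.

### 1.1 Time-Series and Sensor Model

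The series has a Gaussian initial state and evolves as
$$X_{t+1}\mid X_t\sim\mathcal N(AX_t,s),\qquad Y_{t+1}\mid X_{t+1},w_t\sim\mathcal N(X_{t+1},1/p_{w_t}).$$
Here $A\neq0$, $s>0$, and $w_t\in\{1,\dots,k\}$ is the sensor chosen at time $t$, with $k\ge2$. The precisions satisfy $0\le p_1<\dots<p_k<\infty$, where $p_1=0$ stands for making no observation.

Put $\rho:=A^2$ and $a_j:=sp_j$. The *state* $x_t$ is the posterior variance in units of $s$. The Kalman filter gives
$$x_{t+1}=\phi_{w_t}(x_t),\qquad \phi_j(x):=\Big(a_j+\frac1{\rho x+1}\Big)^{-1}.$$
Each $\phi_j$ is strictly increasing and concave on $[0,\infty)$.

We regard schedules as words whose letters are sensors. For a finite word $w$, the map $\phi_w$ applies its letters from left to right. A *past* is a left-infinite word $u=\dots u_{-2}u_{-1}$, a *future* is a right-infinite word $v=v_0v_1\dots$, and $\sigma$ is the left shift. The state after a past $u$ is the increasing limit
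$$\chi(u):=\lim_{n\to\infty}\phi_{u_{-n}\dots u_{-1}}(0)\in(0,\infty].$$

In the *priced problem*, sensor $j$ costs $c_j\in\mathbb R$ per use. We minimise the average cost $\limsup_n \frac1n\sum_{t<n}(x_t+c_{w_t})$, or the discounted cost $\sum_t\beta^t(x_t+c_{w_t})$ with $0<\beta<1$.

In the *rationed problem*, we are given positive frequencies $\alpha=(\alpha_1,\dots,\alpha_k)$ summing to one. We minimise $\mathbb E\,\chi(w_{<0})$ over stationary random schedules $(w_t)_{t\in\mathbb Z}$ with $\mathbb P(w_0=j)=\alpha_j$. We write $\Gamma(\alpha)$ for the minimum and call the minimisers *$\alpha$-optimal*. Lemma 7 shows that they exist and that no deterministic schedule with limiting frequencies $\alpha$ does better.

### 1.2 Optimal Policies for an Arbitrary Set of Sensors

The priced problem goes back to Meier et al. (1967), who showed that linear-quadratic-Gaussian control with a choice of measurements reduces to controlling the filter covariance. Dance and Silander (2019) solved the discounted scalar problem for $k=2$ and $|A|\le1$. They proved that one threshold is optimal and that it generates mechanical words, which are the codings of circle rotations. They left open the case of more observation actions, suggesting that some generalisation of mechanical words might be relevant.

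Our first question is therefore: *what takes the place of the threshold, and of mechanical words, when there are more than two sensors?*

A *finite-threshold policy* is a map $\pi:[0,\infty)\to\{1,\dots,k\}$ that is constant on each member of a finite partition into intervals, single points being allowed. An *interval exchange* is a bijection $T$ of $[0,1)$ that cuts it into finitely many half-open intervals and rearranges them by translations. We label each interval with a sensor, and several intervals may share a label. The *coding* of $\xi$ is the sequence of labels of $T^t\xi$. Taking $\xi$ uniformly distributed gives a stationary schedule, the *random coding* of $T$.

**Theorem 1.** *Fix $A\ne0$ and $p_1,\dots,p_k$. There is a set $E\subset(0,\infty)$ of Hausdorff dimension zero such that the following hold for every $s\notin E$.*

1. *For every price vector, some finite-threshold policy minimises the average cost from every initial state.*
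2. *For every $\alpha$, every $\alpha$-optimal schedule has the law of the random coding of an interval exchange.*

**Proof.** Take $\beta=1$ and let $E$ be the set in Proposition 11. Claim 1 is Proposition 12. Claim 2 follows from Lemma 7 and Propositions 12 and 13. ∎

Thus an optimal schedule is described by finitely many real numbers, and contains only $O(n)$ of the $k^n$ words of length $n$. One set $E$ serves all prices and frequencies, and the series may be unstable. Some exception is necessary: Proposition 16 gives three sensors and a noise level at which an optimal schedule has positive entropy.

For two sensors, the theorem of Dance and Silander is sharper, since it has no exceptional set and allows other costs of uncertainty. Niño-Mora (2026) studies its long-run average version. For many sensors, Zhao et al. (2014) showed that periodic schedules approximate the optimal average cost, also for vector systems. Leong et al. (2017) obtained threshold results for a model in which sensors transmit their own local estimates. We know of no earlier description of the exact optimal schedules for the present model with $k\ge3$.

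### 1.3 The Optimal Schedule for Well-Separated Sensors

Our second question is: *when can the exchange be identified?* We answer it under the following condition, which holds for instance when $|A|\le1$ and $(a_j)=(0,1,2,4,8,\dots)$.

**Condition S.** *We have $|A|\le1$ and, for $1\le j<k$,*
$$a_{j+1}\ge a_j+1\qquad\text{and}\qquad 1+a_{j+1}\ge\sqrt2\,(1+a_j).$$

The *order-reversing exchange* $T_\alpha$ has $k$ intervals, with lengths $\alpha_1,\dots,\alpha_k$ and labels $1,\dots,k$ from left to right. On the $j$th interval it is
$$T_\alpha(\xi):=\xi-\sum_{i<j}\alpha_i+\sum_{i>j}\alpha_i .$$
For $k=2$ this is a rotation.

**Theorem 2.** *Suppose Condition S holds.*

1. *For any prices, and for either average or discounted cost, there are $0=z_0\le z_1\le\dots\le z_k=\infty$ such that it is optimal to use sensor $j$ when $z_{j-1}\le x_t<z_j$.*
2. *For every $\alpha$, the random coding of $T_\alpha$ is the only $\alpha$-optimal schedule, up to equality in law.*

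*Claim 2 becomes false if $\sqrt2$ is replaced by any smaller constant.*

Claims 1 and 2 are proved in Section 7, and the last assertion is Proposition 15. Within Condition S, the optimal schedule does not depend on $A$, on $s$ or on the precisions.

The closest precedent, and the source of our expectation that $T_\alpha$ should appear, comes from continued fractions. De Luca et al. (2021) study which arrangement of given integers maximises a tridiagonal determinant. They relate a necessary condition for a maximum to codings of order-reversing exchanges. In filtering terms, such a determinant measures information rather than variance.

### 1.4 Even Spacing and Multi-Target Tracking

Evenly spaced sequences are optimal in many scheduling problems (Hajek, 1985; Altman et al., 2000), and mechanical words are of this kind. Our third question is: *do the usual rules of thumb survive a third sensor?* Let $U_j(n)$ be the number of uses of sensor $j$ in the first $n$ steps.

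**Corollary 3.** *Suppose Condition S holds and $k\ge3$. Then the following hold for Lebesgue-almost every $\alpha$.*

1. *The $\alpha$-optimal schedule is weakly mixing. The coding of every single point under $T_\alpha$ has frequencies $\alpha$ and average variance $\Gamma(\alpha)$.*
2. *A schedule with frequencies $\alpha$ for which $U_j(n)-\alpha_jn$ is bounded, for even one $j$, has average variance strictly greater than $\Gamma(\alpha)$.*
3. *The largest value of $\limsup_n\log|U_j(n)-\alpha_jn|/\log n$, over sensors $j$ and codings under $T_\alpha$, is $1/3$ if $k=4$ and $1/2$ if $k=5$.*

So even spacing fails. In contrast, the natural rule for several targets is exactly right.

**Corollary 4.** *Suppose Condition S holds. Consider $d$ independent series with common parameters, and $d_j\ge1$ sensors of type $j$, where $\sum_jd_j=d$. At each step the sensors are assigned one-to-one to the series. Assigning more precise sensors to series with larger variance minimises the average total variance, from any initial variances.*

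Both corollaries are proved in Section 7.

### 1.5 Intuitive Guide to the Proof

Along an optimal schedule, the past determines the state and the future determines a slope of the concave value function. Two coincidences can obstruct a simple description. In a *merge*, optimal pasts with different last letters give the same state. In a *tangency*, optimal futures with different first letters give the same slope.

Without tangencies there are finitely many thresholds. Without merges the dynamics is invertible. If we then replace the state by its quantile, each increasing branch of the dynamics becomes a translation, and we obtain an interval exchange.

Each coincidence is one analytic equation in $s$, but at a resolution of $n$ letters there are exponentially many equations. If the optimal words have zero entropy, few of these equations matter. Gao et al. (2025) use zero entropy in this way for ergodic optimisation over expanding circle maps, building on Gao and Shen (2022). The inverse branches of such maps do not overlap, and the related zero-entropy theorem of Bochi and Rams (2016) also assumes non-overlap.

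Our maps $\phi_j$ can overlap heavily, and zero entropy can fail. We show instead that positive entropy forces a merge for nearly all pairs of optimal words, on the exponential scale. Very few values of $s$ can solve so many equations at once.

### 1.6 Structure of the Paper

Section 2 treats the dynamic program, and Section 3 its analytic properties. Section 4 shows that positive entropy forces merges, and Section 5 bounds the exceptional set. Section 6 constructs the thresholds and the exchange. Section 7 treats well-separated sensors, Section 8 gives two counterexamples, and Section 9 lists open problems.

## 2. The Dynamic Program and Its Optimal Words

The state can grow without bound only if $p_1=0$ and $\rho\ge1$. In that case, given an integer $N$, we call a word *admissible* if it does not contain $N$ consecutive 1s. In all other cases every word is admissible.

We allow $s$ and $x$ to lie in the sector $\mathbb S:=\{z\in\mathbb C:|\operatorname{Im}z|\le\operatorname{Re}z\}$. Primes on functions denote derivatives in $x$.

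**Lemma 5.** *Suppose $N$, $s_0>0$ and $R>0$ are given. Then there are $M,C<\infty$ and $\theta\in(0,1)$ such that*
$$\phi_w(x)\in\mathbb S,\qquad|\phi_w(x)|\le M,\qquad|\phi_w'(x)|\le C\theta^n$$
*for all admissible $w$ of length $n$ and all $s,x\in\mathbb S$ with $|s|\ge s_0$ and $|x|\le R$.*

**Proof.** The sector is closed under sums and reciprocals, and $|z+z'|^2\ge|z|^2+|z'|^2$ for $z,z'\in\mathbb S$. Hence $\phi_j$ preserves $\mathbb S$ and
$$|\phi_j(x)|\le\min\{|\rho x+1|,\ 1/|a_j|\}.$$
This bounds the orbit $x_0,\dots,x_n$ of any admissible word by a constant $M$. Also
$$|\phi_j'(x)|=\frac{\rho|\phi_j(x)|^2}{|\rho x+1|^2}\le\frac{\rho|\phi_j(x)|}{|\rho x+1|}.$$
By the chain rule, for $n\ge1$,
$$|\phi_w'(x_0)|\le\frac{\rho|x_n|}{|\rho x_0+1|}\prod_{t=1}^{n-1}\frac{\rho|x_t|}{|\rho x_t+1|}\le\rho M\,\theta^{n-1},\qquad\theta:=\frac{\rho M}{\sqrt{1+\rho^2M^2}}.\qquad∎$$

Consequently $\chi$ is bounded and continuous on admissible pasts. Every bounded two-sided orbit of an admissible word $w$ satisfies $x_t=\chi(w_{<t})$.

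Fix $\beta\in(0,1]$, where $\beta=1$ corresponds to average cost. For an admissible future $v$, put
$$F_v(x):=\sum_{t\ge0}\beta^t\big(\phi_{v_0\dots v_{t-1}}(x)-\phi_{v_0\dots v_{t-1}}(0)\big).$$
By Lemma 5, $F_v$ is real-analytic on $(0,\infty)$. Its derivative is at least 1 and is jointly continuous in $(v,x)$.

A *solution* is a number $g$ together with a continuous, concave, non-decreasing function $V$ on $[0,\infty)$ such that $V(0)=0$ and
$$V(x)+g=x+\min_jQ_j(x),\qquad Q_j(x):=c_j+\beta V(\phi_j(x)).\tag{1}$$
Letter $j$ is *optimal* at $x$ if it attains this minimum, and *$\varepsilon$-optimal* if it comes within $\varepsilon$ of it. A future is optimal at $x$ if each of its letters is optimal along the orbit of $x$.

**Lemma 6.** *Suppose $s>0$, $c$ and $\beta$ are given. Then a solution exists, and $N$ can be chosen so that every solution has the following properties.*

1. *For $\varepsilon\le1$, any word whose letters are $\varepsilon$-optimal along an orbit is admissible.*
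2. *If $v$ is optimal at $x$, then for all $x'\ge0$,*
$$V(x')-V(x)\le F_v(x')-F_v(x),\tag{2}$$
*with equality if $v$ is also optimal at $x'$.*

**Proof.** For Claim 1 we may assume $p_1=0$ and $\rho\ge1$. By (1), $V$ has slope at least 1. As $\phi_1(x)\ge x+1$ and $\phi_2(x)\le1/a_2$, we get
$$Q_1(x)-Q_2(x)\ge c_1-c_2+\beta(x+1-1/a_2).$$
Choose $N$ so that this exceeds 1 for $x\ge N-1$. After $N-1$ consecutive 1s the state is at least $N-1$, so the next letter cannot be 1.

For Claim 2, apply (1) along the first $n$ letters of $v$, starting from $x$ and from $x'$. This gives an equality for $x$ and an inequality for $x'$. Subtract them and let $n\to\infty$. The terminal values cancel in the limit, because the two orbits are bounded and approach each other. Exchanging $x$ and $x'$ gives the case of equality.

For $\beta<1$, the optimal discounted cost is finite, concave and non-decreasing, and it satisfies the Bellman equation. That equation gives continuity at 0, since $\phi_j(0)>0$. Subtracting the value at 0 yields a solution. For $\beta\in[1/2,1)$ one $N$ suffices, so (2) makes these solutions uniformly Lipschitz on bounded sets. A subsequential limit as $\beta\uparrow1$ is a solution for $\beta=1$. ∎

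Given a solution, let $\Omega$ be the set of admissible two-sided words $w$ such that $w_t$ is optimal at $\chi(w_{<t})$ for all $t$. This set is compact and shift-invariant. It is non-empty, since it contains the limits of shifts of any optimal future. A *past of $\Omega$* is the left half of one of its words. The states $\chi(u)$ of these pasts form a compact set $K\subset(0,\infty)$.

For $\beta=1$, summing (1) along any schedule gives
$$\sum_{t<n}(x_t+c_{w_t})\ge ng+V(x_0)-V(x_n).\tag{3}$$
If the average cost is finite, then $x_n$ is bounded along a subsequence. So every schedule has average cost at least $g$. This value is attained by any schedule whose letters are eventually optimal.

**Lemma 7.** *Suppose $\alpha$ has positive entries. Then an $\alpha$-optimal schedule exists. Moreover, there are prices $c$ and a solution with $\beta=1$ such that $g=\Gamma(\alpha)+c\cdot\alpha$ and every $\alpha$-optimal schedule lies in $\Omega$ almost surely. Every schedule with limiting frequencies $\alpha$ has average variance at least $\Gamma(\alpha)$.*

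**Proof.** The function $\chi$ is an increasing limit of continuous functions, so it is lower semicontinuous. Weak compactness gives a minimiser.

Mixing laws shows that $\Gamma$ is convex on the closed simplex. It is finite in the interior: any interior point is a mixture of the frequencies of the periodic words with periods $j$ and $1^nj$, for $j\ge2$ and large $n$. Let $-c$ be a subgradient of $\Gamma$ at $\alpha$. Then every $\alpha$-optimal schedule minimises $\mathbb E(x_0+c_{w_0})$ among all stationary schedules.

Take a solution for these prices. If $\mathbb Ex_0<\infty$, then $V(x_0)$ is integrable by concavity, and stationarity gives
$$\mathbb E(x_0+c_{w_0})-g=\mathbb E\big(Q_{w_0}(x_0)-\min_jQ_j(x_0)\big)\ge0.$$
Equality holds exactly for schedules lying in $\Omega$. Such schedules exist, as $\Omega$ carries an invariant probability measure. This proves the second assertion, and the third follows from (3). ∎

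## 3. Analytic Dependence on the State and the Noise

Write $r:=1/(\rho x+1)$ and $j:=v_0$. The chain rule gives
$$F_v'(x)=1+\beta\rho r^2L_v(r),\qquad L_v(r):=\frac{1}{(r+a_j)^2}\,F'_{\sigma v}\Big(\frac1{r+a_j}\Big).\tag{4}$$

**Lemma 8.** *Suppose $s>0$, the futures $v,v'$ are admissible, and $F_v'=F_{v'}'$ on an open interval. Then $v_0=v_0'$.*

**Proof.** Suppose $j=v_0<v_0'$. Both $L_v$ and $L_{v'}$ are analytic on $(-a_j,\infty)$, so by (4) they agree there. As $r\downarrow-a_j$ we have $L_v(r)\ge(r+a_j)^{-2}\to\infty$. But $L_{v'}$ is analytic at $-a_j$, which is a contradiction. ∎

Now let $s$ vary, with $A$, the $p_j$, $\beta$ and $N$ fixed. Let $\mathcal H$ consist of the functions of $s$ of the two kinds
$$\chi(u)-\chi(u')\quad(u_{-1}\ne u'_{-1}),\qquad F_v'(\chi(u))-F_{v'}'(\chi(u))\quad(v_0\ne v_0'),\tag{5}$$
where $u,u',v,v'$ are admissible. The next lemma is a finite-order transversality estimate, of the kind used by Hochman (2014) for families of self-similar sets.

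**Lemma 9.** *Suppose $J\subset(0,\infty)$ is a compact interval. Then there are $C<\infty$, $\theta\in(0,1)$ and an integer $m\ge1$ with the following properties.*

1. *Two members of $\mathcal H$ of the same kind differ by at most $C\theta^n$ on $J$ if their corresponding words agree in the $n$ letters nearest the origin.*
2. *For $f\in\mathcal H$ and $\varepsilon>0$, the set $\{s\in J:|f(s)|\le\varepsilon\}$ is covered by $m$ intervals of length $C\varepsilon^{1/m}$.*

**Proof.** By Lemma 5, changing letters beyond the nearest $n$ changes $\chi(u)$ and $F_v'$ by $O(\theta^n)$. For $s\in J$, the values $\chi(u)$ lie in a compact subinterval of $(0,\infty)$, on which Cauchy's estimate bounds $F_v''$ uniformly. This proves Claim 1.

By Lemma 5, the members of $\mathcal H$ are holomorphic and locally uniformly bounded in the interior of $\mathbb S$. Any sequence in $\mathcal H$ has a subsequence of one kind whose words converge. By Claim 1 and Vitali's theorem, that subsequence converges locally uniformly to a member of $\mathcal H$. So $\mathcal H$ is compact.

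Next we show that no member vanishes identically, by letting $s\to\infty$. For the first kind, $1/\chi(u)-sp_{u_{-1}}$ lies in $(0,1]$. So $\chi(u)\ne\chi(u')$ for large $s$.

For the second kind, put $r=1/(\rho\chi(u)+1)$. As $\chi(u)$ is non-increasing in $s$, the number $r\le1$ stays bounded away from zero. Let $p<p'$ be the precisions of $v_0$ and $v_0'$, and suppose $L_v(r)=L_{v'}(r)$ for all $s$.

A letter of positive precision has $\phi_j'=O(s^{-2})$. So Lemma 5 gives, uniformly for bounded $x$,
$$F_{\sigma v}'(x)=\gamma+O(s^{-2}),\qquad\gamma:=\sum_{t=0}^{n}(\beta\rho)^t\in[1,\infty),$$
where $n$ is the number of leading letters of $\sigma v$ with zero precision. (Only if $\rho<1$ can $n$ be infinite.) Define $\gamma'$ likewise for $v'$.

If $p=0$, then $L_v(r)\ge1$ whereas $L_{v'}(r)\to0$, which is impossible. If $p>0$, then (4) gives
$$\sqrt{\gamma/\gamma'}+O(s^{-2})=\frac{r+sp}{r+sp'}=\frac p{p'}+\frac{r(p'-p)}{p'(r+sp')}.$$
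This is also impossible, since the last term has exact order $1/s$.

By compactness, it suffices to prove Claim 2 near each $f_0\in\mathcal H$. Surround $J$ by a Jordan curve in the interior of $\mathbb S$ on which $f_0$ has no zero. By Rouché's theorem, all $f$ near $f_0$ have the same number of zeros $\zeta_i$ inside the curve. The minimum modulus principle, applied to $f(s)/\prod_i(s-\zeta_i)$, gives
$$|f(s)|\ge\kappa\prod_i|s-\zeta_i|\qquad(s\in J)$$
with a common $\kappa>0$. Claim 2 follows. ∎

## 4. Positive Entropy Forces Merges

**Definition.** The set $\Omega$ has a **merge** if it has pasts $u,u'$ with $u_{-1}\ne u'_{-1}$ and $\chi(u)=\chi(u')$. It has a **tangency** if it contains words $uv$ and $uv'$ with $v_0\ne v_0'$ and $F_v'(\chi(u))=F_{v'}'(\chi(u))$.

Let $h(\Omega)$ be the topological entropy of $\Omega$, that is, the exponential growth rate of its number of words of length $n$. The treatment of one-sided limit points in the next proof is adapted from Gao and Shen (2022, Proposition 3.2).

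**Proposition 10.** *Suppose $h:=h(\Omega)>0$. Then there are letters $i\ne j$ and sets $P_i,P_j$ of pasts of $\Omega$, ending in $i$ and $j$ respectively, such that:*

1. *$\chi$ is constant on $P_i\cup P_j$;*
2. *for any $h'<h$ and all large $n$, each of $P_i$ and $P_j$ has at least $e^{h'n}$ distinct suffixes of length $n$.*

**Proof.** As $\Omega$ is a subshift, it carries an ergodic measure $\mu$ of entropy $h$ (Walters, 1982, Chapter 8). For a future $v$, let $S_v$ be the set of states at which $v$ is optimal. Let $G$ be the set of $uv\in\Omega$ such that $\chi(u)$ is a limit of strictly larger points of $S_v$.

For positive integers $l,l'$, the condition that $S_v$ meets $[\chi(u)+1/l',\chi(u)+1/l]$ is closed. Hence $G$ is Borel. The map $\phi_{v_0}$ is continuous and strictly increasing, and sends $S_v$ into $S_{\sigma v}$. So $\sigma G\subseteq G$, and $\mu(G)$ is 0 or 1.

Suppose $uv$ and $uv'$ both lie in $G$, and put $x=\chi(u)$. By (2), the analytic function
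$$x'\mapsto\big(F_v(x')-F_v(x)\big)-\big(F_{v'}(x')-F_{v'}(x)\big)$$
is non-positive on $S_v$ and non-negative on $S_{v'}$. A non-zero analytic function has a strict constant sign immediately to the right of $x$. So this function vanishes identically, and Lemma 8 gives $v_0=v_0'$.

Thus on $G$ the past determines the next letter. If $\mu(G)=1$, the entropy of $\mu$ would be zero. Therefore $\mu(G)=0$.

Let $\mu_v$ be the conditional law of the past given the future $v$. A subset of $\mathbb R$ has only countably many points that are isolated from the right. So for almost every $v$, the measure $\mu_v$ is carried by countably many level sets of $\chi$.

Also, the ergodic theorem applied to $-\log\mu(w_{-1}\mid w_{\ge0})$, whose mean is $h$, gives
$$-\tfrac1n\log\mu_v[u_{-n}\dots u_{-1}]\to h\qquad\text{almost surely,}\tag{6}$$
where brackets denote a cylinder set. Fix $v$ for which both statements hold. Choose a set $P$ of pasts of $\Omega$ with $\mu_v(P)>0$ on which $\chi$ is constant.

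By (6), $\mu_v$ has no atoms. Hence there are a finite word $z$ and letters $i\ne j$ such that the members of $P$ ending in $iz$, and those ending in $jz$, both have positive measure. By (6) and Egorov's theorem, any set of positive measure has at least $e^{(h-o(1))n}$ suffixes of length $n$. Delete the suffix $z$ from these two sets to obtain $P_i$ and $P_j$. This preserves the growth rate, and Claim 1 holds because $\phi_z$ is injective. ∎

## 5. The Exceptional Set

**Proposition 11.** *Fix $A$, $p_1,\dots,p_k$ and $\beta$. Let $E$ be the set of $s>0$ such that, for some prices and some solution, $\Omega$ has a merge or a tangency. Then $E$ has Hausdorff dimension zero.*

**Proof.** By countable stability of dimension, we may restrict $s$ to a compact interval $J$ and require $\Omega$ to be admissible for a fixed $N$. Take $C,\theta,m$ from Lemma 9, and let $\delta>0$.

Given $\Omega$ and $l\ge N$, let $\Lambda$ be the set of two-sided words all of whose factors of length $l$ occur in $\Omega$. Then $\Lambda$ is an admissible subshift of finite type containing $\Omega$. For large $l$ we have $h(\Lambda)<h(\Omega)+\delta$.

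There are only countably many subshifts of finite type. So fix one such $\Lambda$ and put $\eta:=h(\Lambda)$. Let $E_\Lambda$ be the set of $s\in J$ for which some $\Omega\subseteq\Lambda$ with $h(\Omega)>\eta-\delta$ has a merge or a tangency.

For large $n$, the subshift $\Lambda$ has at most $e^{(\eta+\delta)n}$ words of length $n$. For each pair of them with different last letters, choose admissible pasts ending in those words. This gives a function $f$ of the first kind in (5). Likewise, each triple consisting of a suffix and two prefixes with different first letters gives a function $f$ of the second kind. Call
$$\{s\in J:|f(s)|\le C\theta^n\}$$
the *bad set* of the pair or triple.

By Claim 1 of Lemma 9, a merge or tangency at $s$ puts $s$ in the bad set of the corresponding truncated words. Divide the line into cells of length $\theta^{n/m}$. By Claim 2 of that lemma, each bad set meets at most $C'$ cells, where $C'$ is independent of $n$. We consider two cases.

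*Case $\eta<\delta$.* There are at most $2e^{6\delta n}$ pairs and triples. So $E_\Lambda$ is covered by $2C'e^{6\delta n}$ cells.

*Case $\eta\ge\delta$.* For $s\in E_\Lambda$ we have $h(\Omega)>\eta-\delta\ge0$. By Proposition 10, for all large $n$ the point $s$ lies in the bad sets of at least $e^{2(\eta-\delta)n}$ pairs. The total number of incidences between cells and bad sets of pairs is at most $C'e^{2(\eta+\delta)n}$. So the number of cells that meet this many bad sets is at most
$$C'e^{2(\eta+\delta)n}/e^{2(\eta-\delta)n}=C'e^{4\delta n}.$$

In both cases we have, for each large $n$, a collection of $O(e^{6\delta n})$ cells of length $\theta^{n/m}$. Every point of $E_\Lambda$ is covered by all but finitely many of these collections. Hence
$$\dim_HE_\Lambda\le6\delta m/\log(1/\theta).$$
The same bound holds for the countable union over $\Lambda$. As $m$ and $\theta$ do not depend on $\delta$, we may let $\delta\downarrow0$. ∎

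## 6. Thresholds and Interval Exchanges (Theorem 1)

We first use the absence of tangencies.

**Proposition 12.** *Suppose $\Omega$ has no tangency. Then there is a finite-threshold policy $\pi$ such that:*

1. *$\pi(x)$ is the only optimal letter at all but finitely many $x\in K$;*
2. *from any initial state, $\pi$ chooses an optimal letter at all but finitely many times.*

*In particular, if $\beta=1$ then $\pi$ minimises the average cost.*

**Proof.** Let $z=\chi(u)$, where $u$ is a past of $\Omega$. Suppose letter $j$ is optimal at points $z_n>z$ with $z_n\to z$. Choose futures $v^n$ that are optimal at $z_n$ and begin with $j$. Along a subsequence they converge to a future $v$ that is optimal at $z$, so $uv\in\Omega$.

By (2), $F_{v^n}'(z_n)$ lies between the one-sided derivatives of $V$ at $z_n$. Concavity therefore gives $F_v'(z)=V'(z^+)$. If two different letters $j$ had this property, we would have a tangency. So a single letter is uniquely optimal throughout some interval $(z,z+\epsilon)$. The same holds to the left of $z$.

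Cover $K$ by finitely many of these neighbourhoods $(z-\epsilon,z+\epsilon)$, and let $O$ be their union. On $O$ the optimal letter is unique and locally constant, apart from finitely many points.

We claim that for small $\varepsilon>0$, every orbit of $\varepsilon$-optimal letters eventually stays in $O$. Otherwise there are such orbits, with $\varepsilon\to0$, that lie outside $O$ at arbitrarily late times. By Lemmas 5 and 6, they are eventually bounded by a common constant. Shift sufficiently late times of this kind to the origin and pass to a limit. We obtain a bounded two-sided orbit of optimal letters with $x_0\notin O$. But such an orbit has $x_0\in K$, which is a contradiction.

Fix such an $\varepsilon$. Each $Q_j$ is continuous. As $x\to\infty$, it has a finite limit if $a_j>0$ and tends to infinity if $a_j=0$. Hence some finite-threshold policy is $\varepsilon$-optimal everywhere. Redefine it to be optimal on $O$. The result has both properties, and the last assertion follows from (3). ∎

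Next we use the absence of merges. The codings of injective piecewise contractions are known to be related to interval exchanges (Pires, 2019). We need a version for stationary laws, including those with atoms, which we prove directly.

**Proposition 13.** *Suppose $\Omega$ has no merge, and some finite-threshold policy $\pi$ satisfies Claim 1 of Proposition 12. Then every stationary schedule in $\Omega$ has the law of the random coding of an interval exchange.*

**Proof.** Let $x_t=\chi(w_{<t})$ and let $\nu$ be the law of $x_0$. Let $K_j$ be the set of states of those pasts of $\Omega$ that end in $j$. These sets are compact, and they are disjoint as there is no merge. Define $B:K\to K$ by $B=\phi_j^{-1}$ on $K_j$. Then $x_0=B(x_1)$, so $B$ preserves $\nu$.

Suppose $z$ is an atom of $\nu$. By Poincaré recurrence it is periodic under $B$. Masses cannot decrease along an orbit of $B$, so they are equal around the cycle. Let $z'$ be the point of the cycle with $B(z')=z$. The event $x_1=z'$ is contained in the event $x_0=z$ and has the same probability. Since $x_1$ determines $w_0$, the letter $w_0$ is almost surely constant given $x_0=z$. So, after changing $\pi$ at finitely many points, we have $w_0=\pi(x_0)$ almost surely.

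Partition $[0,\max K]$ into finitely many intervals $I_i$, on each of which $\pi$ has a constant value $j_i$. Take them so short that each image $I_i':=\phi_{j_i}(I_i)$ is shorter than the distance between any two of the sets $K_j$. Discard those with $\nu(I_i)=0$.

Let $\nu_i$ be the image of $\nu|_{I_i}$ under $\phi_{j_i}$. It is carried by $I_i'\cap K_{j_i}$, so $I_i'$ misses every other $K_j$. Images with the same label are disjoint, as $\phi_j$ is injective. Hence $\nu_l(I_i')=0$ for $l\ne i$. Stationarity gives $\nu=\sum_l\nu_l$, and therefore $\nu_i=\nu|_{I_i'}$.

Let $q:(0,1)\to K$ be the quantile function of $\nu$. The sets $q^{-1}(I_i)$ and $q^{-1}(I_i')$ are intervals of equal length. Each of these two families partitions $(0,1)$, up to endpoints. Let $T$ be the exchange that translates $q^{-1}(I_i)$ onto $q^{-1}(I_i')$, and give $q^{-1}(I_i)$ the label $j_i$.

On $q^{-1}(I_i)$, the functions $q\circ T$ and $\phi_{j_i}\circ q$ are non-decreasing, and both send Lebesgue measure to $\nu_i$. So they agree almost everywhere. For uniform $\xi$, the sequence $q(T^t\xi)$, $t\ge0$, thus has the law of $(x_t)_{t\ge0}$, and its labels have the law of $(w_t)_{t\ge0}$. Stationarity extends this to negative times. ∎

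## 7. Well-Separated Sensors (Theorem 2 and Its Corollaries)

**Proposition 14.** *Suppose Condition S holds. Then for every solution and every $j<k$, the function $Q_j-Q_{j+1}$ is strictly increasing.*

**Proof.** Let $D$ be the right derivative of $V$. It is finite, non-increasing and at least 1. Differentiating (1) from the right, we find for each $x$ a letter $i=i(x)$ with
$$D(x)\le1+\phi_i'(x)\,D(\phi_i(x)).\tag{7}$$
We have $\phi_i'\le(1+a_i)^{-2}$, which is at most $1/4$ for $i\ge2$.

Let $x>0$, $y:=\rho x+1$ and $z:=\phi_j(x)$. The right derivative of $Q_j-Q_{j+1}$ at $x$ is positive provided that
$$\frac{D(0)}{D(z)}<\frac{\phi_j'(x)}{\phi_{j+1}'(x)}=\Big(\frac{1+a_{j+1}y}{1+a_jy}\Big)^2 .$$
The right-hand side increases strictly with $y$, and $y>1$. So it exceeds 2, by Condition S. It is also at least $(1+z)^2$, since $a_{j+1}\ge a_j+1$. It therefore suffices to show that
$$D(0)\le2D(z)\qquad\text{or}\qquad D(0)<(1+z)^2D(z).\tag{8}$$

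*Case $j\ge2$.* Here $z<1/a_2\le1/(1+a_1)=\phi_1(0)$. If $i(0)=1$, then (7) gives $D(0)\le1+D(z)\le2D(z)$. Otherwise it gives $D(0)\le1+D(0)/4$, so $D(0)\le4/3$.

*Case $j=1$ and $a_1\ge1/2$.* All the $\phi_i'$ are at most $4/9$, so (7) gives $D(0)\le9/5$.

*Case $j=1$ and $a_1<1/2$.* Here $z>2/3$. Let $b_t:=\phi_1^t(0)$ and $e_t:=(\phi_1^t)'(0)\le1$, where $\phi_1^t$ is the $t$th iterate. We have $e_{t+1}\le b_{t+1}-b_t$ for all $t$. Indeed, this is clear for $t=0$, and it propagates because concavity gives
$$b_{t+2}-b_{t+1}\ge\phi_1'(b_{t+1})(b_{t+1}-b_t).$$
Hence $\sum_{t\le n}e_t\le1+b_n$.

Let $n$ be the first index with $b_n\ge z$ or $i(b_n)\ge2$. Iterating (7) gives
$$D(0)\le\sum_{t<n}e_t+e_nD(b_n).$$

- If $b_n\ge z$, then $D(0)\le1+z+D(z)\le(2+z)D(z)$.
- If $b_n<z$ and $i(b_n)\ge2$, then $D(0)\le1+z+D(0)/4$, so $D(0)\le\frac43(1+z)$.
- If there is no such $n$, then $\sum_te_t\le1+z$. Iterating (7) indefinitely gives $D(0)\le1+z$.

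As $z>2/3$, each of these bounds is less than $(1+z)^2D(z)$. So (8) holds in every case. ∎

**Proof of Claims 1 and 2 of Theorem 2.** By Proposition 14, $Q_i-Q_j$ is strictly increasing whenever $i<j$. So any selection of optimal letters is non-decreasing in the state, and there are only finitely many ties. The set on which a given letter is optimal is closed. This proves Claim 1.

For Claim 2, take the prices of Lemma 7. The ranges $[1/(1+a_j),1/a_j)$ of the maps $\phi_j$ are disjoint and lie in decreasing order, so there is no merge. Apply the proof of Proposition 13 to a selection $\pi$ of optimal letters. As the ranges are disjoint, no subdivision is needed, and we may take $I_j=\pi^{-1}(j)$. These intervals have masses $\alpha_j$ and lie in increasing order, while their images lie in decreasing order. Hence $T=T_\alpha$. ∎

**Proof of Corollary 3.** We use three published results, each valid for almost every $\alpha$.

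- Every orbit of an exchange with an irreducible permutation is equidistributed (Masur, 1982; Veech, 1982).
- The exchange is weakly mixing if, in addition, its permutation is not a rotation (Avila and Forni, 2007). This covers order reversal for $k\ge3$.
- The quantity in Claim 3 is the ratio of the second to the first Lyapunov exponent of the associated stratum (Zorich, 1997). For order reversal with $k=4$ and $k=5$, these are the genus-two strata with one double zero and two simple zeros. Their ratios are $1/3$ and $1/2$ (Bainbridge, 2007).

The last result is Claim 3. Weak mixing passes to the random coding. Every finite word in a coding occurs on an interval of positive length, so it occurs in $\Omega$ and is admissible. By Lemma 5, the state is then uniformly approximated by a function of finitely many preceding letters. Equidistribution gives the rest of Claim 1.

For Claim 2, suppose such a schedule has average variance $\Gamma(\alpha)$. Take a weak limit of its empirical laws. It is stationary with frequencies $\alpha$, and it is $\alpha$-optimal because $\chi$ is an increasing limit of continuous functions.

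Under this law, the sums $\sum_{t<n}(\mathbf 1_{w_t=j}-\alpha_j)$ are bounded. Their upper limit $\psi$ satisfies $\psi=\mathbf 1_{w_0=j}-\alpha_j+\psi\circ\sigma$. So $e^{2\pi\mathrm i\psi}$ is an eigenfunction with eigenvalue $e^{2\pi\mathrm i\alpha_j}\ne1$. This contradicts weak mixing. ∎

**Proof of Corollary 4.** Put $\alpha_j=d_j/d$ and take the prices of Lemma 7. Summing (3) over the series shows that every assignment rule has average total variance at least $d(g-c\cdot\alpha)=d\,\Gamma(\alpha)$.

Under the stated rule, rank the series $0,\dots,d-1$ by increasing variance. Tie-breaking does not affect the multiset of variances. The $\phi_j$ are increasing and their ranges lie in decreasing order, so rank $i$ moves to rank $d\,T_\alpha(i/d)$. Thus the series of initial rank $i$ receives the periodic coding of $i/d$. The uniform mixture of these $d$ words is the random coding of $T_\alpha$. They are admissible, so the initial variances are forgotten by Lemma 5. By Theorem 2, the average total variance is $d\,\Gamma(\alpha)$. ∎

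## 8. Two Counterexamples

### 8.1 The Constant $\sqrt2$ Is Best Possible

**Proposition 15.** *Suppose $A=1$, $1<\lambda<\sqrt2$, $(a_1,a_2,a_3)=(0,a,\lambda a)$ and $\alpha=(\frac13,\frac13,\frac13)$. Then for large $a$ the random coding of $T_\alpha$ is not $\alpha$-optimal.*

**Proof.** Using sensor $j\in\{2,3\}$ exactly $l\in\{1,2\}$ steps after the previous observation gives the state
$$\frac1{a_j}-\frac1{l\,a_j^2}+O(a^{-3}),$$
while letter 1 adds one to the state. The random coding of $T_\alpha$ repeats the word $31$ with probability $2/3$ and the letter $2$ with probability $1/3$. Three times its mean variance is
$$1+\frac2{a_3}+\frac1{a_2}-\frac1{a_3^2}-\frac1{a_2^2}+O(a^{-3}).$$
Repeating the word $312$ gives the same frequencies. The corresponding quantity is
$$1+\frac2{a_3}+\frac1{a_2}-\frac2{a_3^2}-\frac1{2a_2^2}+O(a^{-3}).$$
This is smaller by $(\lambda^{-2}-\frac12)a^{-2}+O(a^{-3})$, which is positive for large $a$. ∎

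For large $a$, these sensors satisfy Condition S with any constant below $\lambda$ in place of $\sqrt2$. The word $312$ can be given to three series in rotation, so the constant is also best possible in Corollary 4.

### 8.2 The Exceptional Set Cannot Be Omitted

**Proposition 16.** *For all sufficiently small $\rho>0$, there are $a_1<a_2<a_3$ and positive frequencies $\alpha$ for which an $\alpha$-optimal schedule has positive entropy. Such a schedule is not the random coding of any interval exchange.*

**Proof.** Take $a_2=1$ and $a_3=3$. Let $x_*$ be the positive fixed point of $\phi_2$ and let $y_*:=\phi_3(x_*)$. Then $x_*=\frac12+O(\rho)$ and $y_*=\frac14+O(\rho)$. Put
$$\delta:=\frac1{1+\rho y_*}-\frac1{1+\rho x_*}=\frac\rho4+O(\rho^2),\qquad a_1:=1-\delta.$$
Then $\phi_1(y_*)=x_*$, so both of the blocks $2$ and $31$ lead from $x_*$ back to $x_*$. We show that every stationary concatenation of these blocks is optimal for its frequencies. Choosing the blocks by independent fair coin tosses then gives positive entropy.

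For small $\rho$, the states of any stationary schedule lie in $[0.2,0.3]\cup[0.4,0.6]$. Let $\tau(z):=\rho\min\{0.05z,\,0.26z\}$. Define $W(x):=\tau(x-x_*)$ on $[0.4,0.6]$ and $W(x):=b+\tau(x-y_*)$ on $[0.2,0.3]$. Put
$$R(x,j):=c_j+\phi_j(x)+W(\phi_j(x))-W(x).$$
Choose $c_2,b,c_3,c_1$, in that order, so that
$$R(x_*,2)=R(y_*,2)=R(x_*,3)=R(y_*,1)=0.$$
Any stationary schedule has $\mathbb E(x_0+c_{w_0})=\mathbb E\,R(x_0,w_0)$, and this vanishes for concatenations of the two blocks. So it suffices to prove that $R\ge0$.

The slopes of $\phi_j+W\circ\phi_j$ are $\rho/4+O(\rho^2)$ for $j=1,2$, and $\rho/16+O(\rho^2)$ for $j=3$. These lie strictly between $0.05\rho$ and $0.26\rho$. So on each of the two intervals, $R(\cdot,j)$ is least at $x_*$ or $y_*$ respectively. Only two values remain to be checked. The first is
$$R(y_*,3)=R(y_*,3)-R(x_*,3)-R(y_*,2)+R(x_*,2)=\Big(\frac\rho4-\frac\rho{16}\Big)(x_*-y_*)+O(\rho^2)>0.$$
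For the second, let $x_\pm:=(1/x_*\mp\delta)^{-1}$, so that $\phi_1(x_*)=x_+$ and $\phi_2(y_*)=x_-$. Then
$$\begin{aligned}R(x_*,1)&=R(x_*,1)-R(y_*,1)+R(y_*,2)-R(x_*,2)\\&=(x_++x_--2x_*)+\tau(x_+-x_*)+\tau(x_--x_*)\\&=\frac{\delta^2}4-0.21\,\rho\,\frac\delta4+O(\rho^3)=\frac{\rho^2}{400}+O(\rho^3)>0.\end{aligned}$$

Finally, the codings of an interval exchange contain only $O(n)$ words of length $n$, so they have zero entropy. ∎

## 9. Further Work

We have shown that interval exchanges play the part for many sensors that rotations play for two. Outside Condition S, however, our proof gives no bound on the number of thresholds, and no test of whether a given noise level is exceptional.

For discounted costs and general sensors, Propositions 11 and 12 give a finite-threshold policy that is optimal after a transient. We have not shown that finitely many thresholds also suffice during that transient.

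We have treated only the variance as the cost of uncertainty. Other analytic costs would require counterparts of Lemmas 8 and 9. Vector-valued series present a more basic difficulty, since both Proposition 10 and the passage to quantiles use the order of the real line.

## References

E. Altman, B. Gaujal and A. Hordijk. Balanced sequences and optimal routing. *Journal of the ACM*, 47, 2000.

A. Avila and G. Forni. Weak mixing for interval exchange transformations and translation flows. *Annals of Mathematics*, 165, 2007.

M. Bainbridge. Euler characteristics of Teichmüller curves in genus two. *Geometry & Topology*, 11, 2007.

J. Bochi and M. Rams. The entropy of Lyapunov-optimizing measures of some matrix cocycles. *Journal of Modern Dynamics*, 10, 2016.

C. R. Dance and T. Silander. Optimal policies for observing time series and related restless bandit problems. *Journal of Machine Learning Research*, 20, 2019. arXiv:1703.10010.

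A. De Luca, M. Edson and L. Q. Zamboni. Extremal values of semi-regular continuants and codings of interval exchange transformations. arXiv:2105.00496, 2021.

R. Gao and W. Shen. Low complexity of optimizing measures over an expanding circle map. arXiv:2206.05467, 2022.

R. Gao, W. Shen and R. Zhang. Typicality of periodic optimization over an expanding circle map. arXiv:2501.10949, 2025.

B. Hajek. Extremal splittings of point processes. *Mathematics of Operations Research*, 10, 1985.

M. Hochman. On self-similar sets with overlaps and inverse theorems for entropy. *Annals of Mathematics*, 180, 2014.

A. S. Leong, S. Dey and D. E. Quevedo. Sensor scheduling in variance based event triggered estimation with packet drops. *IEEE Transactions on Automatic Control*, 62, 2017.

H. Masur. Interval exchange transformations and measured foliations. *Annals of Mathematics*, 115, 1982.

L. Meier, J. Peschon and R. M. Dressler. Optimal control of measurement subsystems. *IEEE Transactions on Automatic Control*, 12, 1967.

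J. Niño-Mora. Threshold-indexability of restless bandits with real interval state spaces: a performance-metric verification framework and long-run average analysis. arXiv:2607.22557, 2026.

B. Pires. Symbolic dynamics of piecewise contractions. *Nonlinearity*, 32, 2019.

W. A. Veech. Gauss measures for transformations on the space of interval exchange maps. *Annals of Mathematics*, 115, 1982.

P. Walters. *An Introduction to Ergodic Theory*. Springer, 1982.

L. Zhao, W. Zhang, J. Hu, A. Abate and C. J. Tomlin. On the optimal solutions of the infinite-horizon linear sensor scheduling problem. *IEEE Transactions on Automatic Control*, 59, 2014.

A. Zorich. Deviation for interval exchange transformations. *Ergodic Theory and Dynamical Systems*, 17, 1997.
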